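\documentclass[10pt]{amsart}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\Ai}{\mathrm{Ai}}

\title[Closed forms for the optimal utility of dividends]{When does the optimal expected utility of dividend payments have a closed form?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
An insurer with Brownian risk maximizes the expected discounted utility of its dividend rate and may buy proportional reinsurance. We ask when the value function has a closed form, that is, a finite expression built from algebraic operations, primitives, solutions of linear differential equations, compositions and implicit functions. For power utility with any exponent $p\in(0,1)$ and any positive safety loading, we prove that there is no closed form above the reinsurance threshold. The threshold itself, where positive, is not a closed-form function of the reinsurer's loading. Among all such exponents and all drifts, the equation without reinsurance is solvable only for $p=2/3$ and zero drift, where Airy functions solve it. For an arbitrary concave utility and all but countably many drifts, this equation has closed-form solutions only where the dividend rate is locally constant. The same holds in the Cram\'er--Lundberg model with exponential claims, for generic premium rate and claim intensity.
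\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Much of the theory of optimal dividends rests on explicit formulas. For a risk-neutral insurer they were found by \citet{JS} and \citet{AT} in the Brownian model, by \citet{HT} in the presence of proportional reinsurance, and by \citet{GS} for compound Poisson risk with exponential claims. The survey of \citet{AlT} lists many more.

Such formulas disappear once a strictly concave utility is applied to the dividend rate. \citet{HS} reduced the Brownian problem with power utility to a nonlinear first-order equation and studied its asymptotics. \citet{LP} added proportional reinsurance. They observed that the equation becomes linear as long as reinsurance is bought, and they proposed an elementary formula for the reserve level $x^*$ at which reinsurance stops. Above $x^*$ they met the equation of Hubalek and Schachermayer again. For exponential claims, \citet{BCP} arrived at a similar equation and noted that no explicit solution is known. The lack of a formula is also familiar in the theory of precautionary saving; see \citet{Z}. For the dividend equations it seems to have been open whether a formula exists and has simply not been found. This paper addresses that question.

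We use the model of \citet{LP}. The insurer chooses a ceded proportion $q_t\in[0,1]$ and a dividend rate $c_t\ge0$, both progressively measurable. Its reserve follows
\begin{equation}\label{reserve}
dX_t=(\theta-\eta q_t)a\,dt+b(1-q_t)\,dB_t-c_t\,dt,\qquad X_0=x .
\end{equation}
Here $B$ is a standard Brownian motion, $a,b>0$, and $\eta\ge\theta>0$ are the safety loadings of the reinsurer and the insurer. We write $\mu=\theta a$ for the drift without reinsurance. With $\tau=\inf\{t:X_t\le0\}$ and a discount rate $\beta>0$, the value function is
\[
V(x)=\sup_{(q,c)}\mathbb E_x\int_0^\tau e^{-\beta t}u(c_t)\,dt .
\]
The utility $u:[0,\infty)\to\mathbb R$ is nondecreasing and concave. The main example is the Constant Relative Risk Aversion (CRRA) utility
\begin{equation}\label{crra}
u(c)=c^p/p,\qquad p\in(0,1).
\end{equation}

We take a wide notion of closed form (Definition \ref{def}). It allows arbitrary constants, elementary functions, indefinite integrals, and solutions of linear differential equations, such as Airy, Bessel and hypergeometric functions. These may be composed, inverted and combined in implicit equations any finite number of times. Inversion has to be allowed, since the known formulas for problems with risk control are often parametric.

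Our first main result concerns \eqref{crra} and holds for all values of the parameters. The value function has a closed form below $x^*$ and nowhere else. On the range where it is positive, $x^*$ is not a closed-form function of $\eta$. In particular, the formula proposed by Liang and Palmowski for non-cheap reinsurance cannot hold in general; see Remark \ref{rem:LP}.

Our second main result shows that the power function is not to blame. For any utility and all but countably many drifts, the equation without reinsurance has closed-form solutions only where the dividend rate is locally constant, as it is in the classical risk-neutral problems. The same is true in the Cram\'er--Lundberg model with exponential claims, after excluding countably many premium rates and, for each remaining one, countably many claim intensities.

The method comes from differential algebra. \citet{Si} proved that if one trajectory of a planar polynomial system satisfies a Liouvillian relation, then the trajectory is algebraic or the system has a Liouvillian first integral. For the role of Riccati equations and transversely projective structures in such questions see \citet{Ca} and \citet{CLLPT}. Solutions lying in towers of differential Galois extensions are studied by \citet{KRS}. We need a criterion of this type in which implicit functions and linear equations may alternate freely, and we prove one. Its use of differential forms follows \citet{Ax} and \citet{BCFN}. We exclude algebraic solutions by summing their series expansions, an idea used for Li\'enard systems by \citet{De}.

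Section \ref{sec:HJB} reduces the Hamilton--Jacobi--Bellman (HJB) equations to an Abel equation. Section \ref{sec:closed} contains the criterion. The two main results are proved in Sections \ref{sec:crra} and \ref{sec:general}. Section \ref{sec:example} gives the one solvable case with power utility, and Section \ref{sec:concl} concludes.

\section{HJB equation}\label{sec:HJB}

Let $\tilde u(y)=\sup_{c\ge0}\{u(c)-cy\}$. The HJB equation of our problem is
\begin{equation}\label{HJB}
\max_{0\le q\le1}\Big\{(\theta-\eta q)av'+\tfrac12b^2(1-q)^2v''\Big\}+\tilde u(v')-\beta v=0 .
\end{equation}
If $v'>0>v''$, the maximizer is given by
\begin{equation}\label{qopt}
1-q=\min\Big\{1,\frac{\eta a}{b^2A}\Big\},\qquad A=-\frac{v''}{v'} .
\end{equation}
Where $q>0$, the equation is linear in the independent variable $y=v'(x)$. It can therefore be integrated in terms of $\tilde u$, as in \citet{KLSS}. Where $q=0$, and everywhere if reinsurance is unavailable, it reads
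\begin{equation}\label{ODE}
\tfrac12b^2v''+\mu v'+\tilde u(v')-\beta v=0 .
\end{equation}
Put $\ell=b\sqrt{\beta/2}$. Near a point with $v''\ne0$, define $w$ by $w(v'(x))=\beta v(x)/\ell$. Then \eqref{ODE} becomes the Abel equation
\begin{equation}\label{abel}
(w-G)\,w'=g,\qquad G=my+h(y),
\end{equation}
in the variable $y$, with
\begin{equation}\label{dataB}
m=\mu/\ell,\qquad h=\tilde u/\ell,\qquad g=y .
\end{equation}

We also treat the Cram\'er--Lundberg model without reinsurance. It has premium rate $\mu$, claim intensity $\lambda$ and exponential claims with mean $1/\kappa$. Its HJB equation is
\begin{equation}\label{CL}
\mu v'(x)+\tilde u(v'(x))-(\beta+\lambda)v(x)+\lambda\int_0^xv(x-s)\kappa e^{-\kappa s}\,ds=0;
\end{equation}
see \citet{BCP}. Where $v$ and $\tilde u$ are smooth, applying $d/dx+\kappa$ removes the integral. With $w(v'(x))=v(x)$ we obtain \eqref{abel} again, now with
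\begin{equation}\label{dataCL}
m=-\frac{\beta+\lambda}{\kappa\beta},\qquad h=\frac{\mu y+\tilde u}{\beta},\qquad g=\frac{yh'}{\kappa}.
\end{equation}

For the utility \eqref{crra} we write
\[
\nu=\frac p{1-p},\qquad n=1+\nu=\frac1{1-p},\qquad\text{so that}\quad\tilde u(y)=\frac{y^{-\nu}}\nu .
\]
The threshold structure in the next proposition is the one described by \citet{LP}. We give a proof because we need an exact description of the threshold.

\begin{prop}\label{prop:V}
Assume \eqref{crra}. Then $V$ is a $C^2$ solution of \eqref{HJB} on $(0,\infty)$ with $V'>0>V''$, and the feedback $c=(V')^{-n}$ together with \eqref{qopt} is optimal. There is $x^*\in[0,\infty)$ such that $q>0$ on $(0,x^*)$ and $q=0$ on $(x^*,\infty)$. Moreover, there is $\eta_0>2\theta$, independent of $\eta$, such that $x^*>0$ if and only if $\eta<\eta_0$.
\end{prop}

\begin{proof}
Consider the system
\begin{equation}\label{system}
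c'=ncA,\qquad \tfrac12b^2A'=\tfrac12b^2A^2+(c-\mu)A-\beta,
\end{equation}
and along a trajectory with $c>0$ define $v$ by
\begin{equation}\label{vout}
\beta v=c^{-1/n}\big(\mu+c/\nu-\tfrac12b^2A\big).
\end{equation}
Differentiation gives $v'=c^{-1/n}$ and $A=-v''/v'$. Hence $v$ solves \eqref{ODE}.

Let $\bar A(c)$ be the positive root in $A$ of the last expression in \eqref{system}. We have $\bar A'<0$ and $\bar A(\infty)=0$. In the region $\{c>0,\ 0<A<\bar A(c)\}$, the function $c$ increases and $A$ decreases. The flow crosses both edges $A=0$ and $A=\bar A(c)$ transversally outwards. On the segment $c=1$, the points that leave through the two edges form disjoint nonempty open sets. So some trajectory never leaves.

There is no equilibrium with $c>0$. This trajectory therefore runs from $(0,\bar A(0))$ to $(\infty,0)$. It is the graph of an analytic function $A=\mathsf A(c)$ with $\mathsf A'<0$. Since $\mu<\frac12b^2\bar A(0)$, the bracket in \eqref{vout} increases along it from a negative value to infinity. Let $c_0$ be its zero, and put
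\[
\eta_0=b^2\mathsf A(c_0)/a=2(\mu+c_0/\nu)/a>2\theta .
\]
If $\eta\ge\eta_0$, we start the trajectory from $c_0$ at $x=0$. By \eqref{qopt}, $v$ solves \eqref{HJB} with $x^*=0$.

If $\eta<\eta_0$, define $c^*>c_0$ by
\begin{equation}\label{cstar}
\mathsf A(c^*)=\eta a/b^2 .
\end{equation}
We keep the trajectory for $c\ge c^*$ and continue $v$ to the left using a parameter $s\ge0$. Put $\Lambda=\eta^2a^2/(2b^2)$, $\alpha=1+\beta/\Lambda$ and $c=c^*e^{-ns}$, and let
\begin{equation}\label{inner}
\begin{gathered}
\Lambda\rho_s=-(\Lambda+\beta)\rho+c+(\eta-\theta)a,\qquad\rho(0)=\frac{b^2}{\eta a},\qquad\frac{dx}{ds}=-\rho,\\
\beta v=c^{-1/n}\big(\Lambda\rho+c/\nu-(\eta-\theta)a\big).
\end{gathered}
\end{equation}
Then $\rho>0$, $v'=c^{-1/n}$ and $-v''/v'=1/\rho$. The values of $v,v',v''$ match at $s=0$.

At $s=0$ the number $\Lambda\rho_s$ equals $\rho(0)$ times the last expression in \eqref{system}, so it is negative. Since $(e^{\alpha s}\rho_s)_s<0$, we get $\rho_s<0$ for all $s$. Thus \eqref{qopt} gives $q>0$ for $s>0$, and the last line of \eqref{inner} is \eqref{HJB}.

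The bracket in that line decreases from a positive value to $-\beta(\eta-\theta)a/(\Lambda+\beta)$. If $\eta>\theta$, let $s_1$ be its zero. If $\eta=\theta$, let $s_1=\infty$; in this case $\rho=O(se^{-\min(\alpha,n)s})$, so $v\to0$ as $s\to\infty$. We place $s_1$ at $x=0$, which gives
\begin{equation}\label{xstar}
x^*=\int_0^{s_1}\rho(s)\,ds\in(0,\infty).
\end{equation}

In all cases $v$ is a nonnegative concave $C^2$ solution of \eqref{HJB} with $v(0+)=0$. It\^o's formula and localization give $V\le v$. The stated feedback is locally Lipschitz on $(0,\infty)$, and under it the localized inequality is an equality. Also $X_t$ is at most $x+\mu t$ plus a martingale with volatility at most $b$, and $v$ grows at most linearly. So we may remove the localization by dominated convergence and then let $t\to\infty$. This gives $V=v$.
\end{proof}

\section{Closed-form solutions}\label{sec:closed}

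\begin{definition}\label{def}
The \emph{closed forms} are the smallest class of holomorphic germs, in any finite number of complex variables and at any points, that contains the polynomials and is stable under the following operations.
\begin{enumerate}
\item[(C1)] Composition.
\item[(C2)] Implicit functions. If $F_1,\dots,F_l$ are in the class, vanish at $(x^0,t^0)\in\C^k\times\C^l$ and satisfy $\det(\partial F/\partial t)\neq0$ there, then the components of the solution $t(x)$ of $F(x,t)=0$ are in the class.
\item[(C3)] Linear systems. If $Y$ is an invertible matrix of germs and $\partial Y/\partial x_i=U_iY$ for every variable $x_i$, with the entries of each $U_i$ in the class, then the entries of $Y$ are in the class.
\end{enumerate}
A real function \emph{has a closed form at} a point if it agrees near that point with such a germ.
\end{definition}

Operation (C2) gives quotients, algebraic functions and inverse functions. Operation (C3) gives exponentials, primitives and solutions of linear ordinary differential equations. By induction, derivatives of closed forms are closed forms, and a closed form at a point is also one at all nearby points.

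For general utilities we also allow $h$ itself as an ingredient. Let $h$ be analytic on an interval $J$, and put $\cR=\C[y,h,h',h'',\dots]$. The closed forms \emph{relative to $h$} are defined in the same way, with three changes. Every germ depends on one more variable $y$, near a fixed point of $J$. We start from the polynomials with coefficients in $\cR$. In (C1) and (C2), $y$ is a parameter that is never replaced or solved for. Every closed form $f(y)$ is a relative closed form: build $f(x)$ and substitute $x=y$.

We first record the algebraic structure that these operations leave behind. Let $\cB$ be a finitely generated $\cR$-algebra of germs in the variables $x_0=y,x_1,\dots,x_k$, containing these variables. Let $\Omega_\cB$ be its module of K\"ahler differentials over $\C$. Let $N_0$ be the submodule generated by the forms $df-f'dy$ with $f\in\cR$, and note that $dN_0\subset N_0\wedge\Omega_\cB$.

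We call $\cB$ \emph{layered} if there are submodules $N_0\subset N_1\subset\dots\subset N_l$, with $N_j$ generated by $N_{j-1}$ and finitely many forms $\vartheta_j^a$, such that:
\begin{enumerate}
\item[(L1)] each $\vartheta_j^a$ vanishes when $d$ is read as the ordinary differential of germs;
\item[(L2)] $\Omega_\cB=N_l+\sum_i\cB\,dx_i$;
\item[(L3)] modulo $N_{j-1}\wedge\Omega_\cB$, each $d\vartheta_j^a$ is a linear combination of the forms $\vartheta_j^b\wedge\vartheta_j^c$.
\end{enumerate}
By (L1) and (L2), a layered algebra is stable under partial derivatives, and $df\equiv\sum_i(\partial f/\partial x_i)\,dx_i$ modulo $N_l$.

\begin{lemma}\label{lem:layer}
Every relative closed form lies in a layered algebra.
\end{lemma}

\begin{proof}
The algebra $\cR[x_1,\dots,x_k]$ is layered with $l=0$. Two layered algebras in the same variables generate a layered algebra: list the layers of one and then those of the other. Inverting an element that is nonzero at the base point preserves the property. A substitution that leaves $y$ alone is a homomorphism of $\cR$-algebras, so it preserves (L1) and (L3).

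For (C1), let $f(y,t)\in\cB$ and substitute $t_i=\varphi_i(y,x)$ with $\varphi_i\in\cB'$. Take the algebra generated by $\cB'$ and the image of $\cB$. Use the layers of $\cB'$, followed by the images of the layers of $\cB$. Then (L2) holds because each $dt_i$ is mapped to $d\varphi_i$.

For (C2), let all $F_i$ lie in $\cB$. Invert the Jacobian determinant and take the image under $t=t(y,x)$. In the image $dF_i=0$. These relations express the $dt_i$ through the $dx_i$ modulo the layers, which gives (L2).

For (C3), let the entries of the $U_i$ lie in $\cB$ and put $U=\sum_iU_i\,dx_i$. Adjoin the entries of $Y$ and $Y^{-1}$. As a new last layer take the entries of $\vartheta=Y^{-1}(dY-UY)$. Conditions (L1) and (L2) are clear, and
\[
d\vartheta+\vartheta\wedge\vartheta=-Y^{-1}(dU-U\wedge U)Y .
\]
Modulo the earlier layers, $dU-U\wedge U$ equals
$\sum_{i<j}(\partial_iU_j-\partial_jU_i-[U_i,U_j])\,dx_i\wedge dx_j$.
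This vanishes because the mixed derivatives of $Y$ agree. Hence (L3) holds.
\end{proof}

Now consider \eqref{abel} with $m\in\C$ and $0\neq g\in\cR$. Let $K$ be the fraction field of $\cR$. Regarding $w$ as an indeterminate, put
\[
W=w-G,\qquad \cX=W\partial_y+g\,\partial_w,\qquad \cL=\cX-2G',\qquad D=\frac1g\frac d{dy},\qquad T=(D^2G)' .
\]

\begin{prop}\label{prop:crit}
If \eqref{abel} has a solution that is a closed form relative to $h$, then at least one of the following holds:
\begin{enumerate}
\item[(I)] equation \eqref{abel} has a solution that is algebraic over $K$;
\item[(II)] there is a polynomial $P\in K[w]$ with $\cL P=T$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that (I) fails, so that the given solution $w$ is transcendental over $K$. By Lemma \ref{lem:layer}, it lies in a layered algebra of germs in the single variable $y$. Let $M$ be the fraction field of this algebra. It is finitely generated over $K$, and the constants of $\delta=d/dy$ in $M$ are $\C$. Write $\delta w=f$, where $f=g/W\in K(w)$.

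We now regard the $N_j$ as $M$-subspaces of $\Omega_{M/\C}$. Derivations of $M$ are the linear functionals on $\Omega_{M/\C}$. They act on forms by $\Lie_E=i_Ed+d\,i_E$. By (L1) and (L2), $N_l$ is the kernel of $\delta$.

\emph{Step 1: a derivation commuting with $\delta$.}
The form $\omega=dw-f\,dy$ lies in $N_l$. It is not in $N_0$, since some $K$-derivation sends $w$ to $1$. Let $j\ge1$ be minimal with $\omega\in N_j$.

By (L3), $\Lie_\delta$ preserves $N_{j-1}$ and sends each $\vartheta_j^a$ into $N_{j-1}$. It follows that forms $\vartheta_j^a$ that are independent over $\C$ modulo $N_{j-1}$ are also independent over $M$ modulo $N_{j-1}$. Indeed, apply $\Lie_\delta$ to a shortest relation with one coefficient equal to $1$; all its coefficients must then be constant.

We can therefore choose a derivation $E$ that vanishes on $N_{j-1}$ and on $dy$, takes constant values on all $\vartheta_j^a$, and satisfies $\omega(E)\ne0$. Then $E$ kills $K$ and $Ew\neq0$. By (L3), $\Lie_E$ preserves $N_j$. Hence, with $w_k=E^kw$,
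\[
\Lie_E^k\omega=dw_k-(E^kf)\,dy\in N_j .
\]
Evaluating at $\delta$ gives $\delta w_k=E^kf$. So the field $M_1=K(w,w_1,w_2,\dots)$ is stable under $\delta$ and $E$, and the two derivations commute on it. Since $M_1\subset M$, its transcendence degree $r$ over $K$ is finite.

\emph{Step 2: a finite-dimensional Lie algebra.}
Both $\delta$ and $E$ act on the $r$-dimensional space $\Omega_{M_1/K}$. Since $\delta w_1=f_ww_1$, the action of $\delta$ kills $dw/w_1$, and hence all the forms $\Lie_E^k(dw/w_1)$. These forms span the space, because the $k$-th one is $dw_k/w_1$ plus a combination of $dw,\dots,dw_{k-1}$. Choose a basis among them.

A $K$-derivation of $M_1$ commutes with $\delta$ exactly when it takes constant values on this basis. Such derivations thus form a complex Lie algebra $\mathfrak g$ of dimension $r$, which spans all $K$-derivations over $M_1$. Each of them takes a constant value on $dw/w_1$. So $\mathfrak g_0=\{Z\in\mathfrak g:Zw=0\}$ is a subalgebra of codimension one, and it spans all $K(w)$-derivations. An ideal of $\mathfrak g$ contained in $\mathfrak g_0$ kills every $w_k$, by induction from $Zw_{k+1}=EZw_k+[Z,E]w_k$. Such an ideal is therefore zero.

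We use a classical theorem of Lie; see \citet{Ho}. If a finite-dimensional complex Lie algebra has a subalgebra of codimension one containing no nonzero ideal, then it is isomorphic to $\langle\partial_t\rangle$, $\langle\partial_t,t\partial_t\rangle$ or $\langle\partial_t,t\partial_t,t^2\partial_t\rangle$. The subalgebra corresponds to the fields vanishing at $t=0$.

Replace $E$ by the element corresponding to $\partial_t$, and redefine $w_k=E^kw$. The element $t\partial_t$, if present, sends $w_k$ to $-kw_k$. The element $t^2\partial_t$, if present, sends $w_1,w_2,w_3$ to $0,2w_1,6w_2$. Thus $\mathfrak g_0$ kills
\[
R=\big(w_1w_3-\tfrac32w_2^2\big)/w_1^4,
\]
and so $R$ is algebraic over $K(w)$. The relations $\delta w_k=E^kf$ for $k=1,2,3$ give
\begin{equation}\label{schw}
\delta R+2f_wR=f_{www}.
\end{equation}
This equation is linear in $R$. Averaging over conjugates, we obtain a solution $R\in K(w)$.

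\emph{Step 3: removing the poles.}
Suppose that $R$ has a pole at $w=\zeta$, where $\zeta\ne G$ is algebraic over $K$. Then $\delta R$ has a pole of higher order there unless $\zeta'=f(\zeta)$. By \eqref{schw}, $\zeta$ must solve \eqref{abel}, which we have excluded. Hence $R=\sum_kR_kW^k$ is a Laurent polynomial in $W$ over $K$.

Since $\delta W=g/W-G'$, equation \eqref{schw} reads
\[
DR_k-(k+1)(DG)R_{k+1}+kR_{k+2}=-6\cdot\mathbf 1_{\{k=-4\}} .
\]
The equations with $k\le-1$ determine all $R_k$ with $k\le1$. They give
\[
R=\frac3{2W^2}+\frac{DG}W+\frac{(DG)^2}2+(D^2G)\,W-W^2P,\qquad P\in K[w].
\]
Substituting this into \eqref{schw} yields $\cL P=T$.
\end{proof}

Two simple tools will help us to exclude (I) and (II). First, a solution $\zeta$ of \eqref{abel} satisfies $\cX(w-\zeta)=-\zeta'(w-\zeta)$. The conjugates $\zeta_1,\dots,\zeta_N$ of an algebraic solution are again solutions. Thus its minimal polynomial $F=F_N\prod_i(w-\zeta_i)$ satisfies
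\begin{equation}\label{darboux}
\cX F=\Big(\frac{F_N'}{F_N}W-S'\Big)F,\qquad S=\zeta_1+\dots+\zeta_N .
\end{equation}
The second tool handles leading terms in (II).

\begin{lemma}\label{lem:lead}
Let $G_0\in K$ be nonconstant and put $\cL_0=(w-G_0)\partial_y-2G_0'$. Then $\cL_0$ is injective on $K[w]$. If $Q\in K[w]$ and $\cL_0Q=(D^2G_0)'$, then
\[
C(w)=(w-G_0)^2Q-(w-G_0)D^2G_0-\tfrac12(DG_0)^2
\]
is a polynomial with constant coefficients, and $C(G_0)=-\frac12(DG_0)^2$.
\end{lemma}

\begin{proof}
We have $(w-G_0)\cL_0Q=\partial_y[(w-G_0)^2Q]$. If $\cL_0Q=0$, then $(w-G_0)^2Q$ has constant coefficients and the nonconstant root $G_0$, so $Q=0$. In the second case the same identity gives $\partial_yC=0$.
\end{proof}

\section{CRRA utility}\label{sec:crra}

We use generalized power series in $y$ with real exponents and complex coefficients, expanded either at $0$ or at $\infty$. In each case they form an algebraically closed field \citep{ML}, with termwise differentiation. The sign $\sim$ means equality of leading terms.

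\begin{lemma}\label{lem:ends}
Let $S$ be the sum of $N\ge1$ series solutions of $(w-G)w'=y$, where $G\sim\gamma y^e$. Assume either that the expansions are at $0$ and $e<0$, or that they are at $\infty$ and $e>2$. Then
\[
S=\iota G+\mathrm{const}+Cy^{2-e}+\text{smaller terms},
\]
with an integer $\iota\ge0$ and $C\ne0$. If the expansions are at $\infty$ and $e=2$, then $S\sim NG$.
\end{lemma}

\begin{proof}
Suppose that a solution $w$ has an unbounded leading term, with exponent $d$. Then $w-G=y/w'$ has exponent $2-d$ and is smaller than $G$. Hence $w\sim G$ and $w-G\sim y^{2-e}/(e\gamma)$.

Otherwise $w'\sim-y^{1-e}/\gamma$. This is impossible for $e=2$. For $e\neq2$ it gives $w-\mathrm{const}\sim y^{2-e}/((e-2)\gamma)$. The numbers $e$ and $e-2$ have the same sign, so the terms of exponent $2-e$ cannot cancel.
\end{proof}

In the rest of this section
\[
g=y,\qquad G=my+\gamma y^{-\nu},\qquad m\in\mathbb R,\quad\gamma>0,\quad\nu>0 .
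\]
Then $K$ is the fraction field of the ring $\cA$ spanned by the powers $y^e$ with $e\in\mathbb Z+\nu\mathbb Z$. This is a ring of Laurent polynomials in one or two variables, so it has unique factorization.

If a nonzero $f\in\cA$ divides $f'$, then $f$ is a unit. To see this, compare the extreme exponents in $yf'$ and $f$. Their quotient must be constant, so $f$ is a monomial.

\begin{prop}\label{prop:noI}
Alternative {\rm(I)} never holds.
\end{prop}

\begin{proof}
Take the minimal polynomial $F$ of an algebraic solution to be primitive in $\cA[w]$. By Gauss's lemma, the factor in \eqref{darboux} lies in $\cA[w]$. So $F_N$ divides $F_N'$ and is a unit. Hence $S=-F_{N-1}/F_N$ is a finite sum of powers of $y$.

At $\infty$, no solution has a leading exponent $d>1$, since $(w-G)w'$ would then have exponent $2d-1>1$. So all exponents in $S$ are at most $1$. But Lemma \ref{lem:ends}, applied at $0$, shows that $y^{2+\nu}$ occurs in $S$.
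\end{proof}

\begin{prop}\label{prop:noII}
If alternative {\rm(II)} holds, then $\nu=2$ and $m=0$.
\end{prop}

\begin{proof}
Here
\[
T=3my^{-4}-\gamma\nu(\nu+2)(\nu+4)y^{-\nu-5}.
\]
Write $P=Q/f$ with $Q\in\cA[w]$ and $f\in\cA$ having no common factor. The equation $\cL P=T$ shows that $f$ divides $Wf'Q$, and hence $f'$. Thus $P\in\cA[w]$.

Give $y^ew^j$ the \emph{degree} $e+j$. Then $\cL=\cL_++\cL_-$, where
\[
\cL_+=(w-my)\partial_y+y\partial_w-2m,\qquad \cL_-=-\gamma y^{-\nu}\partial_y+2\nu\gamma y^{-\nu-1}.
\]
The first part preserves the degree and the second lowers it by $n$. We may therefore discard from $P$ all monomials whose degree is not in $-4+n\mathbb Z$. Let $w^N$ be the highest power of $w$ in what remains. The coefficient of $w^{N+1}$ in $\cL P$ shows that $w^N$ has a constant coefficient in $P$.

\emph{Step 1: $N=4/\nu$.}
Give $y^ew^j$ the \emph{weight} $e-\nu j$. The part of $\cL$ of lowest weight is the operator $\cL_0$ of Lemma \ref{lem:lead} with $G_0=\gamma y^{-\nu}$. It is injective and lowers the weight by $n$. So the part $Q$ of $P$ of lowest weight satisfies $\cL_0Q=(D^2G_0)'$ and has weight $-4$.

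By Lemma \ref{lem:lead}, $C(\gamma y^{-\nu})=-\frac12\gamma^2\nu^2y^{-2\nu-4}$. Hence $C$ is a monomial of degree $2+4/\nu$, and $Q$ contains $w^{4/\nu}$. This gives $N\ge4/\nu$. On the other hand, the weight $-\nu N$ of $w^N$ is at least $-4$. Thus
\[
\nu=4/N,\qquad n=(N+4)/N .
\]

\emph{Step 2: $N\in\{1,2,4\}$.}
Assume $N\ge3$. Put $t=w/y$ and $\Delta=t^2-mt-1=(t-t_+)(t-t_-)$, where $t_+>0>t_-$. Then
\[
\cL_+\big(y^df(t)\big)=y^d\big[(d(t-m)-2m)f-\Delta f'\big].
\]
The component of $P$ of top degree is killed by $\cL_+$. So its leading coefficient in $w$ is constant, and its degree is $N$. Up to a constant factor it is $y^Nf(t)$, where solving the displayed equation gives
\[
f=(t-t_+)^i(t-t_-)^j,\qquad i+j=N,\qquad (i+2)t_++(j+2)t_-=0 .
\]
Write $t_+=(j+2)\epsilon$ and $t_-=-(i+2)\epsilon$. Then $t_+-t_-=nN\epsilon$.

With the same constant factor, write the component of degree $N-n$ as $\gamma y^{N-n}f\varphi$. Here $f\varphi$ is a polynomial in $t$ of degree at most $N-1$. Since $N-n>0$, the function $T$ does not contribute in this degree, and we get
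\[
n(t-m)\varphi+\Delta\varphi'=2\nu+\frac{it_+}{t-t_+}+\frac{jt_-}{t-t_-}.
\]
If $\varphi$ has a pole of order $k$ at $t_+$, the left side multiplies its leading coefficient by $n\epsilon(i+2-kN)$. This is nonzero for $k\ge2$. So the pole is at most simple, and likewise at $t_-$. As $\varphi$ vanishes at infinity,
\[
\varphi=\frac{C_+}{t-t_+}+\frac{C_-}{t-t_-}.
\]
Comparing residues and values at infinity gives
\[
n(2-j)C_+=i(j+2),\qquad n(2-i)C_-=j(i+2),\qquad C_++C_-=2 .
\]
We eliminate $C_\pm$ and use $i+j=N$ and $nN=N+4$:
\begin{align*}
0&=2(N+4)(2-i)(2-j)-N\big[i(j+2)(2-i)+j(i+2)(2-j)\big]\\
&=(N-2)(N-4)(i+2)(j+2).
\end{align*}
Hence $N=4$.

\emph{Step 3: the three remaining cases.}
By scaling $y$ and $w$ by a common factor we may take $\gamma=1$. Let $Q=\sum_jQ_jw^j$ be the monic multiple of $P$, so that $\cL Q=\sigma T$ with a constant $\sigma\neq0$. The coefficients satisfy
\[
Q_{j-1}'=GQ_j'+2G'Q_j-(j+1)yQ_{j+1}\quad(j\ge1),\qquad \cL Q=yQ_1-GQ_0'-2G'Q_0 .
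\]
The restriction on degrees limits the constants of integration.

If $N=1$, then $\nu=4$ and $Q=w+2G$. The equation is
\[
(1-6m^2)y+18my^{-4}+24y^{-9}=\sigma(3my^{-4}-192y^{-9}).
\]
The negative powers force $m=0$, and then the term in $y$ is a contradiction.

If $N=2$, then $\nu=2$ and $Q=w^2+2Gw+3G^2-y^2$. The equation is
\[
(6m-12m^3)y^2+36my^{-4}+24y^{-7}=\sigma(3my^{-4}-48y^{-7}).
\]
It forces $m=0$.

If $N=4$, then $\nu=1$. With constants $C_1,C_2$ we find
\begin{gather*}
Q_3=2G,\qquad Q_2=3G^2-2y^2+C_1,\qquad Q_1=4G^3+2C_1G-\tfrac{14}3my^3-6y,\\
Q_0=5G^4+3C_1G^2+\big(1-\tfrac{22}3m^2\big)y^4-\big(\tfrac{52}3m+C_1\big)y^2+C_2 .
\end{gather*}
Now $T=3my^{-4}-15y^{-6}$. The coefficients of $y^{-6}$ and $y^{-4}$ in $\cL Q$ are $30$ and $90m+12C_1$. Hence $\sigma=-2$ and $C_1=-8m$. The coefficients of $y^4$ and $y^2$ must vanish, which gives
\[
m(3m^2-4)(15m^2-4)=0,\qquad 6m^4+48m^2-8=0 .
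\]
These equations have no common root.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm1}
Assume \eqref{crra}, and let $b,\beta>0$.
\begin{enumerate}
\item[(i)] Let $\mu\in\mathbb R$ and $(p,\mu)\ne(2/3,0)$. Then no solution of \eqref{ODE} with $v'>0$ has a closed form at any point.
\item[(ii)] Let $a>0$ and $\eta\ge\theta>0$. Each of $V$ and the optimal dividend rate has a closed form at $x>0$ if and only if $x<x^*$.
\item[(iii)] For fixed $a,\theta>0$, the function $\eta\mapsto x^*$ has no closed form at any point of $(\theta,\eta_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{ODE}, $v$ is not affine on any interval. So if $v$ has a closed form somewhere, it has one at a point with $v''\ne0$. By (C1) and (C2), the corresponding solution $w$ of \eqref{abel} is a closed form. This contradicts Propositions \ref{prop:crit}, \ref{prop:noI} and \ref{prop:noII}, since $\nu=2$ means $p=2/3$.

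(ii) Because $c=(V')^{-n}$, the functions $V$ and $c$ have closed forms at the same points. Below $x^*$, both $x$ and $V$ are elementary functions of $s$ by \eqref{inner}, and $dx/ds\ne0$. Above $x^*$, part (i) applies. A closed form at $x^*$ would give one slightly above $x^*$.

(iii) Suppose that $x^*$ has a closed form at $\eta_1\in(\theta,\eta_0)$. Moving $\eta_1$ slightly, we may assume $\alpha\ne n$. Regard $c^*$ in \eqref{inner} as a free variable near its true value. Then $\rho$ and its primitive in $s$ are elementary functions of $(s,\eta,c^*)$.

The bracket in \eqref{inner} has a negative derivative in $s$ at $s_1$. So $s_1$ is a closed form in $(\eta,c^*)$, and so is the right side $\Phi(\eta,c^*)$ of \eqref{xstar}. We have $\partial\rho/\partial c^*>0$ for $s>0$. Therefore $\partial s_1/\partial c^*>0$ and $\partial\Phi/\partial c^*>0$.

The true value $c^*(\eta)$ solves $\Phi(\eta,c^*)=x^*(\eta)$, so it is a closed form by (C2). By \eqref{cstar}, $\mathsf A$ is a constant multiple of its inverse function, and is a closed form too. Now \eqref{vout} with $c=y^{-n}$ gives a closed-form solution of \eqref{abel} with $m>0$. This is impossible, as in (i).
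\end{proof}

\begin{remark}\label{rem:LP}
For non-cheap reinsurance, \citet{LP} express $x^*$ as an elementary function of the parameters. By Theorem \ref{thm1}(iii), this expression cannot be valid on any subinterval of $(\theta,\eta_0)$. Their derivation drops the homogeneous term of the linear equation, which is the term $e^{-\alpha s}$ in $\rho$, by appeal to the growth of $V$ at infinity. But that equation holds only for $x\le x^*$. The coefficient of this term is instead fixed by \eqref{cstar}, and so depends on the nonlinear equation above the threshold.
\end{remark}

\section{General utility}\label{sec:general}

For an arbitrary utility we have no expansions in $y$. We expand in the parameter $m$ instead.

\begin{prop}\label{prop:generic}
Let $h$ be analytic on an interval $J$, and let $0\ne g\in\cR$. For all but countably many $m\in\C$ the following statements hold.
\begin{enumerate}
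\item[(a)] If {\rm(II)} holds, then $g^{-2}$ is a polynomial in $y$.
\item[(b)] If {\rm(I)} holds, then $g$ is a polynomial in $y$, and there are $N>\deg g$ algebraic solutions with sum $G+\mathrm{const}$. If in addition the roots $a_i$ of $g$ are simple, then for some constants $C_i$,
\begin{equation}\label{second}
\frac{(gh')'}g-\sum_i\frac{h-C_i}{(y-a_i)^2}\quad\text{is a polynomial in }y .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Fix a point of $J$. Let $\mathcal E\subset\C$ be the algebraic closure of the field generated by the Taylor coefficients of $g$ and $h$ at that point. The set $\mathcal E$ is countable. Take $m\notin\mathcal E$. By completing $m$ to a transcendence basis, we find an algebraically closed field $\mathbb F$ with $\mathcal E\subset\mathbb F\subset\C$, such that $m\notin\mathbb F$ and $\C$ is algebraic over $\mathbb F(m)$.

Let $K_0=\mathbb F(y,g,h,g',h',\dots)$. Its elements have Laurent coefficients in $\mathbb F$. So its field of constants is $\mathbb F$, and $m$ is transcendental over $K_0$. Moreover, $K$ is algebraic over $K_0(m)$.

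We may thus treat $m$ as an indeterminate and expand elements of $K_0(m)$ at $m=\infty$. We grade by total degree in $(w,m)$. The three terms of
\[
\cX=(w-my)\partial_y-h\partial_y+g\partial_w
\]
have degrees $1$, $0$ and $-1$.

(a) After averaging over conjugates we have $P\in K_0(m)[w]$. The top part of $\cL$ is the injective operator $\cL_0$ of Lemma \ref{lem:lead} with $G_0=my$, and $T=(D^2G_0)'+(D^2h)'$. So $P$ has no component of positive degree, and its component $Q$ of degree zero satisfies $\cL_0Q=(D^2G_0)'$. The lemma gives $C(my)=-m^2/(2g^2)$ for a polynomial $C$.

(b) Let $\zeta_1,\dots,\zeta_N$ be the conjugates over $K_0(m)$ of an algebraic solution. Take their minimal polynomial to be primitive in $K_0[m][w]$. By Gauss's lemma, the factor in \eqref{darboux} is a polynomial in $(w,m)$, and its degree is at most one. Hence
\begin{equation}\label{trace}
S'\in K_0+K_0m .
\end{equation}

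Expand each conjugate $\zeta$ as a Puiseux series in $1/m$ over the algebraic closure of $K_0$. The symbols $O$ and $o$ refer to exponents of $m$. There are three kinds of conjugates.

\emph{First kind: $\zeta-G=o(m)$.} Then $\zeta'\sim m$. Iterating $\zeta=G+g/\zeta'$ gives
\begin{equation}\label{kind1}
\zeta'=m+h'+\frac{g'}m-\frac{(gh')'}{m^2}+O(m^{-3}).
\end{equation}
There is at most one such series. Indeed, two of them satisfy $\zeta-\hat\zeta=-g(\zeta-\hat\zeta)'/(\zeta'\hat\zeta')$, and the right side is of smaller order than the left unless both vanish.

For every other conjugate $\zeta'=g/(\zeta-G)=O(1/m)$. Hence $\zeta=Z+O(1/m)$, where $Z$ is a finite sum of powers of $m$ with constant coefficients.

\emph{Second kind: $Z=a_im+o(m)$ with a constant $a_i$, possibly zero.} Then
\[
\zeta'=\frac g{(a_i-y)m}+o(1/m).
\]

\emph{Third kind: $Z$ has leading exponent greater than $1$.} Then
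\begin{equation}\label{kind3}
\zeta'=\frac g{Z-my}+o(m^{-2})=g\sum_{k\ge0}\frac{(my)^k}{Z^{k+1}}+o(m^{-2}).
\end{equation}

Suppose that no conjugate is of the first kind. By \eqref{trace}, $S'=0$. So the monic minimal polynomial $F$ satisfies $\cX F=0$. Let $F^{(d)}$ be its highest homogeneous component that is not a constant multiple of $m^d$. The components above it are killed by $\cX$. The terms of degrees $d+1$ and $d$ in $\cX F=0$ show that $F^{(d)}$ and $F^{(d-1)}$ have constant coefficients. The term of degree $d-1$ is then
\[
(w-my)\partial_yF^{(d-2)}+g\,\partial_wF^{(d)}=0 .
\]
Thus $\partial_wF^{(d)}$ has constant coefficients and vanishes at $w=my$. It must be zero, contrary to the choice of $d$.

So exactly one conjugate is of the first kind. By \eqref{trace} and \eqref{kind1}, $S'=G'$. The coefficient of $1/m$ in this identity gives
\[
\frac{g'}g=\sum_i\frac1{y-a_i},
\]
with one term for each conjugate of the second kind. Hence $g$ is a polynomial with roots $a_i$, and $N>\deg g$.

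Now let the roots be simple. Multiplying a root of $m$ by a root of unity permutes the conjugates and preserves each $a_i$. So it fixes each conjugate of the second kind. These conjugates therefore contain only integer powers of $m$. Writing $\zeta=a_im+C_i+O(1/m)$, we get
\[
\zeta'=\frac g{(a_i-y)m}+\frac{g\,(h-C_i)}{(y-a_i)^2m^2}+O(m^{-3}).
\]
In \eqref{kind3}, the coefficient of $m^{-2}$ is $g$ times a polynomial in $y$. The coefficient of $m^{-2}$ in $S'=G'$ now gives \eqref{second}.
\end{proof}

This leads to the second main result. The maximizing dividend rate is $-\tilde u'(v'(x))$ wherever this derivative exists. So, when $v''(x_0)\ne0$, the rate is constant near $x_0$ exactly when $\tilde u$ is affine near $v'(x_0)$.

\begin{theorem}\label{thm2}
Let $u$ be any nondecreasing concave utility, and fix $b,\beta,\kappa>0$. Consider the following property of an HJB equation:
\begin{quote}
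a solution $v$ that is $C^2$ near $x_0>0$, with $v'(x_0)>0$ and $v''(x_0)\ne0$, has a closed form at $x_0$ if and only if $\tilde u$ is affine near $v'(x_0)$.
\end{quote}
\begin{enumerate}
\item[(i)] Equation \eqref{ODE} has this property for all but countably many $\mu$.
\item[(ii)] For each $\mu$ outside a countable set, equation \eqref{CL} has this property for all but countably many $\lambda>0$.
\end{enumerate}
For these parameters, if $\tilde u$ is analytic and not affine near $v'(x_0)$, then the corresponding solution $w$ of \eqref{abel} is not even a closed form relative to $\tilde u$.
\end{theorem}

\begin{proof}
If $\tilde u$ is affine near $v'(x_0)$, then $v$ solves a linear equation with constant coefficients near $x_0$, so it has a closed form.

Conversely, let $v$ have a closed form at $x_0$. Then $v$ is analytic there. So is the integral $I$ in \eqref{CL}, because $I'=\kappa(v-I)$. In both models the equation shows that $\tilde u$ is analytic near $v'(x_0)$. Also $w$ is a closed form.

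It therefore suffices to fix an interval $J\subset(0,\infty)$ with rational endpoints on which $\tilde u$ is analytic and not affine, and to exclude (I) and (II) there. Proposition \ref{prop:crit} then applies, and there are only countably many such $J$. In both models $h$ and $\tilde u$ generate the same ring $\cR$. We take $m$ outside the exceptional set of Proposition \ref{prop:generic}.

(i) We use \eqref{dataB}. Since $y^{-2}$ is not a polynomial, (II) fails. If (I) holds, then by \eqref{second} the function $y(yh')'-h+C_1$ is $y^2$ times a polynomial. Solving this Euler equation gives
\[
h=\gamma/y+\text{a polynomial in }y .
\]
Thus $K=\C(y)$, and there are $N\ge2$ algebraic solutions with sum $G+\mathrm{const}$. If $\gamma\neq0$, this contradicts Lemma \ref{lem:ends} at $0$. If the polynomial has degree at least two, it contradicts the same lemma at $\infty$. So $h$ is affine, which we have excluded.

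(ii) We use \eqref{dataCL}, where $g=y(\mu+\tilde u')/(\kappa\beta)$. If $g^{-2}$ is a polynomial, then $g$ is algebraic and all its branches are bounded at infinity. Two such functions cannot differ by a nonzero multiple of $y$. So this happens for at most one $\mu$, which we discard. Then (II) fails.

If $y\tilde u'$ is not a polynomial, then (I) fails too. Otherwise $\tilde u=C\log y+{}$a polynomial, and $\tilde u'$ is a nonconstant rational function. After we discard finitely many more $\mu$, the polynomial $g$ is nonconstant and has simple roots.

Suppose that (I) holds. By \eqref{second}, $h$ is rational. So $C=0$, and $h$ is a polynomial of degree $e\ge2$. Expand the $N$ algebraic solutions at $y=\infty$. If a solution $\zeta$ has leading exponent greater than $1$, then $\zeta-G=g/\zeta'$ is smaller than $G$, and so $\zeta-G\sim g/G'\sim y/\kappa$. Otherwise $\zeta'\sim-g/G\sim-e/\kappa$. If $\iota$ solutions are of the former type, then
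\[
S=\iota G+\big(\iota-(N-\iota)e\big)\frac y\kappa+o(y).
\]
Since $S=G+\mathrm{const}$, we get $\iota=1$ and $(N-1)e=1$. This is impossible.
\end{proof}

\begin{remark}
For the two utilities studied by \citet{BCP}, no premium rate $\mu>0$ has to be discarded. For \eqref{crra}, $g$ is proportional to $\mu y-y^{-\nu}$, and neither $g$ nor $g^{-2}$ is a polynomial. For $u(c)=\log(1+c)$ and $y<1$, $g$ is proportional to $(\mu+1)y-1$. Then $g^{-2}$ is not a polynomial, and \eqref{second} fails because $h$ contains $\log y$.
\end{remark}

\section{An explicit example}\label{sec:example}

The exception in Theorem \ref{thm1}(i) does occur. It also shows that the exceptional set in Theorem \ref{thm2}(i) can be nonempty. The Abel equation in this case belongs to a classical family that reduces to the Airy equation; see \citet[Section 1.3]{PZ}.

Let $t_0\approx-1.0188$ be the largest zero of $\Ai'$, and put $z=-\Ai'/\Ai$ on $[t_0,\infty)$.

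\begin{prop}
Let $p=2/3$ and $\mu=0$, and suppose that no reinsurance is available. Then the value function and the optimal dividend rate are given, for $t\ge t_0$, by
\[
x=\frac\ell\beta\int_{t_0}^t\sqrt{z(s)^2-s}\,ds,\qquad V=\frac{\ell^{2/3}}\beta z(t),\qquad c=\frac\ell{(z(t)^2-t)^{3/2}} .
\]
\end{prop}

\begin{proof}
From $\Ai''=t\,\Ai$ we get
\[
z'=z^2-t=\Ai(t)^{-2}\int_t^\infty\Ai(s)^2\,ds>0 .
\]
Moreover $2\sqrt t\,z'(t)\to1$ as $t\to\infty$. So $x$ runs over $[0,\infty)$. The function $v$ given by the formula for $V$ has $v(0)=0$ and the bounded derivative $v'=\ell^{-1/3}\sqrt{z'}$. Using $z''=2zz'-1$, we find
\[
\tfrac12b^2v''=\ell^{2/3}\frac{z''}{2z'}=\ell^{2/3}\Big(z-\frac1{2z'}\Big)=\beta v-\tfrac12(v')^{-2}.
\]
This is \eqref{ODE}. The verification argument of Proposition \ref{prop:V}, with $q\equiv0$, gives $V=v$ and $c=(v')^{-3}$.
\end{proof}

For instance, just before ruin this insurer pays dividends at the rate $\ell|t_0|^{-3/2}\approx0.688\,b\sqrt\beta$.

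\section{Conclusions}\label{sec:concl}

With power utility, $p\in(0,1)$, and a positive safety loading, the dividend problem has a closed-form solution exactly on the set where reinsurance is bought. The reinsurance threshold has to be computed from the trajectory of \eqref{system}, through \eqref{cstar}--\eqref{xstar}. For other utilities, and for exponential claims, the same obstruction appears for generic parameters wherever the insurer bears the whole risk and its dividend rate varies.

Several questions remain. We have not determined the exceptional parameters in Theorem \ref{thm2}, not even for power utility in the Cram\'er--Lundberg model. Definition \ref{def} does not include general infinite series or parameter-dependent definite integrals, so representations of those kinds are not ruled out. Finally, interest on the reserve makes the HJB equation non-autonomous. Treating it would require a version of Proposition \ref{prop:crit} for second-order equations.

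\end{document}
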